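\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\adist}{\widetilde{\operatorname{dist}}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\F}{\mathbb{F}}

\title{Average Distances of All Nodes Faster than Sampling:\\
A Polynomial Speedup at Every Polynomial Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closeness centrality of a node is determined by its average distance to the rest of the graph. Chechik, Cohen, and Kaplan showed that in a weighted undirected graph with $n$ nodes and $m$ edges, all these averages can be estimated without bias and with relative error $\epsilon$ in $\tilde O(m\epsilon^{-2})$ time, by running one shortest-paths search from each member of a weighted sample.

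We obtain the same statistical guarantees with polynomially less than one operation per edge per sample. For every $\mu>0$ there is $\gamma>0$ such that expected time
$O(mn^{\mu}+\epsilon^{-2}(mn^{-\gamma}+n^{1+\mu}))$ suffices. This improves on $m\epsilon^{-2}$ by a polynomial factor whenever the average degree and $1/\epsilon$ are at least fixed powers of $n$, however small. Earlier algebraic speedups for searching from many sources have running times close to $n^2$ or above it. Ours applies even when $m\epsilon^{-2}=n^{1.01}$. The saving in the exponent is very small, and the result is an asymptotic one.
\end{abstract}

\section{Introduction}

One of the oldest ways to rank the nodes of a network is by how far they are, on average, from the other nodes \cite{Bavelas,Sabidussi}. Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, $m$ edges, and nonnegative edge weights, and write
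\[
\W(v)=\sum_{u\in V}\dist(u,v).
\]
The \emph{closeness centrality} of $v$ is $(n-1)/\W(v)$. The \emph{all-nodes sums} problem asks for $\W(v)$ at every node, and a \emph{1-median} is a node that minimizes it.

A single-source shortest paths (SSSP) computation from each node solves the problem exactly in $\tilde O(mn)$ time. In sparse graphs, even finding an exact 1-median in truly subquadratic time would refute the Hitting Set conjecture \cite{AVW}. We therefore look for estimates $\hat\W(v)$, and we judge them in two ways. The first is the root mean square relative error at each node. For an unbiased estimate this is the \emph{coefficient of variation} (CV). The second is the probability that some node has relative error above $\epsilon$.

Arithmetic on weights has unit cost, and $\tilde O$ hides powers of $\log n$. Hidden constants may depend on parameters that are declared constant. We exclude the trivial case in which all distances are zero.

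\subsection*{Previous work}

Uniform sampling was used by Indyk \cite{Indyk} to approximate the 1-median, and by Eppstein and Wang \cite{EW} to estimate all averages with an additive error. Cohen, Delling, Pajor, and Werneck \cite{CDPW} obtained relative error $\epsilon$ from $O(\epsilon^{-3})$ SSSP computations. Chechik, Cohen, and Kaplan \cite{CCK} found a single weighted distribution that serves all nodes. Their Theorem~1.1 gives unbiased estimates with CV $\epsilon$ from $O(\epsilon^{-2})$ SSSP computations. With $O(\epsilon^{-2}\log n)$ computations, all relative errors are at most $\epsilon$ with high probability. The running time is $\tilde O(m\epsilon^{-2})$.

One can try to improve this by running the searches together. Rectangular matrix multiplication does so for approximate distances (Elkin and Neiman \cite{EN}) and for exact distances with small integer weights (Saha, Xu, and Ye \cite{SXY}). These methods help on dense graphs, but their time bounds are at least $n^2$.

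Alman and Vassilevska Williams \cite{AV} recently showed that selected entries of a thin matrix product can be computed in subquadratic time. The range of this result was extended by Majdoddin \cite{Maj} and by Alman, Nogler, and Vassilevska Williams \cite{ANV}. For $\sqrt n$ sources and $n^{3/2}$ edges, the last paper computes exact unweighted distances in $O(n^{1.9999201})$ time and approximate weighted distances in $O(n^{1.9997334})$ time. The preprocessing times in this line of work are only slightly below $n^2$. We know of no published polynomial improvement on \cite{CCK} when $m\epsilon^{-2}$ is well below $n^2$.

\subsection*{Contributions and overview}

We keep all the guarantees of \cite[Theorem 1.1]{CCK} and reduce the time.

\begin{theorem}\label{main:thm}
For every constant $\mu\in(0,1]$ there is a constant $\gamma>0$ such that, for any $\epsilon\in(0,1)$, estimates $\hat\W(v)$ for all $v\in V$ can be computed in expected time
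\[
O\!\left(mn^{\mu}+\epsilon^{-2}\left(mn^{-\gamma}+n^{1+\mu}\right)\right)
\]
with the following guarantees.
\begin{itemize}
\item Each $\hat\W(v)$ is unbiased and has CV at most $\epsilon$.
\item For any prescribed constant $C$,
\[
\Pr\left[\max_{v\in V}\frac{|\hat\W(v)-\W(v)|}{\W(v)}>\epsilon\right]=O(n^{-C}).
\]
\end{itemize}
\end{theorem}

Taking $\mu=\alpha/2$, and decreasing $\gamma$ to at most $\alpha/2$, gives the comparison with sampling.

\begin{corollary}
For every constant $\alpha\in(0,1)$ there is $\gamma>0$ such that, if $m\ge n^{1+\alpha}$ and $\epsilon\le n^{-\alpha}$, the expected time is $O(m\epsilon^{-2}/n^{\gamma})$. When also $\epsilon\ge n^{-1/2}$, so that $\epsilon^{-2}$ is at most $n$, this is $O(m\epsilon^{-2+2\gamma})$.
\end{corollary}

No such bound is possible for algorithms that see the graph only through the distances returned by SSSP computations (Section~\ref{hard:sec}).

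The proof has three parts. Sections~\ref{sample:sec}--\ref{correct:sec} show that \emph{coarse} distances are enough for nearly all of the sample. We draw $\tilde O(\epsilon^{-2})$ nodes from a distribution of the kind introduced in \cite{CCK} and find their distances to relative accuracy roughly $\delta$, where $\delta$ may be far larger than $\epsilon$. Exact searches from a second sample, smaller by a factor $\delta^2$, remove the bias. This is the two-level form of multilevel Monte Carlo \cite{Heinrich,Giles}.

Section~\ref{coarse:sec} reduces coarse distances to $\tilde O(\delta^{-O(1)})$ products of a sparse matrix with a thin dense one. It combines hopsets and weight rounding, following \cite{EN,Zwick}.

Section~\ref{product:sec} saves a polynomial factor on each product. As in \cite{AV,ANV}, an inner product is written as a sum of shared products plus a few private ones, a pattern that goes back to Sch\"onhage's identity \cite{Sch}. We need the shared table to have size $n^{1+\mu}$ rather than nearly $n^2$, and we build such a table from low-degree polynomials. Finally, we let $1/\delta$ be a sufficiently small power of $n$, so that the saving outweighs the number of products.

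\section{Constructing the sample}\label{sample:sec}

Fix a constant $C\ge9$. We may assume $\epsilon\ge1/n$, since otherwise exact computation meets the time bound of Theorem~\ref{main:thm}.

Run SSSP from $\lceil C\log_2n\rceil$ independent uniform nodes, and let the \emph{base node} $o$ be the one with the smallest sum. Define
\[
\pi(u)=\frac1{2n}+\frac{\dist(o,u)}{2\W(o)},
\qquad
\Delta=2\max_u\dist(o,u).
\]
Then $\pi$ is a probability distribution on $V$, and $\Delta$ lies between the diameter and twice the diameter. Every $\W(v)$ is at least the diameter, by the triangle inequality for a farthest pair. Hence for all $u,v$,
\begin{equation}\label{crude:eq}
\Delta/\pi(u)\le 2n\Delta\le 4n\W(v).
\end{equation}

\paragraph*{Sample sizes}
Let $\delta\le1$ be the accuracy in Lemma~\ref{coarse:lemma} below. We draw two lists $S_1,S_2$ of independent samples from $\pi$, of lengths
\[
k_1=\lceil386(C+1)\epsilon^{-2}\ln n\rceil,
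\qquad
k_2=\lceil\delta^2k_1\rceil .
\]
The whole construction takes $\tilde O(m+k_1)$ time.

\section{Estimation}\label{est:sec}

The following lemma is proved in Section~\ref{coarse:sec}. It provides a function defined on all pairs, independently of which sources we later ask about. This is what makes the estimator unbiased.

\begin{lemma}\label{coarse:lemma}
For every constant $\mu\in(0,1]$ there is $\gamma_0>0$ such that the following holds with $\delta=n^{-\gamma_0}$. Given an upper bound $\Delta$ on the diameter, there is a random function $\adist$ on $V\times V$ with these properties.
\begin{enumerate}
\item[(a)] Always, $\dist(u,v)\le\adist(u,v)\le\Delta$.
\item[(b)] With probability at least $1-n^{-C}$, all pairs satisfy
\[
\adist(u,v)-\dist(u,v)\le\delta\,(\dist(u,v)+\Delta/n).
\]
\item[(c)] For any list $S$ of $k$ nodes, the values of $\adist$ on $S\times V$ can be computed in expected time $\tilde O(mn^\mu+k(\delta m+n^{1+\mu}))$.
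\end{enumerate}
\end{lemma}

We evaluate $\adist$ from the nodes of $S_1$ and $S_2$, using coins independent of the samples. We also run an exact SSSP computation from each node of $S_2$. The estimate is
\begin{equation}\label{est:eq}
\hat\W(v)=\frac1{k_1}\sum_{u\in S_1}\frac{\adist(u,v)}{\pi(u)}
-\frac1{k_2}\sum_{u\in S_2}\frac{\adist(u,v)-\dist(u,v)}{\pi(u)} .
\end{equation}

\paragraph*{Running time}
The exact searches cost $\tilde O(m+\delta^2\epsilon^{-2}m)$. The total expected time is therefore
$\tilde O(mn^\mu+\epsilon^{-2}(\delta m+n^{1+\mu}))$.
Using $\mu/2$ in place of $\mu$ and setting $\gamma=\gamma_0/2$ absorbs the logarithms and gives the time bound of Theorem~\ref{main:thm}.

\section{Correctness}\label{correct:sec}

We first verify that $\pi$ has the property called \emph{universal PPS} (probability proportional to size) in \cite{CCK}.

\begin{lemma}\label{pps:lemma}
With probability at least $1-n^{-C}$, we have $\dist(u,v)\le10\pi(u)\W(v)$ for all $u,v$.
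\end{lemma}
\begin{proof}
Averaging $\W(u)\le\W(v)+n\dist(u,v)$ over $u$ shows that the mean of $\W$ is at most $2\min_v\W(v)$. So at least half the nodes have sum at most $4\min_v\W(v)$, and $o$ is one of them with the stated probability. In that case $n\dist(o,v)\le\W(o)+\W(v)\le5\W(v)$, and
\[
\dist(u,v)\le\dist(u,o)+\dist(o,v)
\le\left(\frac{4\dist(o,u)}{\W(o)}+\frac5n\right)\W(v)\le10\pi(u)\W(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:thm}]
Condition on $o$ and $\adist$. The terms of \eqref{est:eq} are then independent. The two averages have means $\sum_u\adist(u,v)$ and $\sum_u\adist(u,v)-\W(v)$. Thus $\hat\W(v)$ is unbiased under every such conditioning, and its variance is the expectation of its conditional variance.

Call the conditioning \emph{good} if the conclusions of Lemmas~\ref{coarse:lemma}(b) and~\ref{pps:lemma} hold. This fails with probability at most $2n^{-C}$. Under a good conditioning, \eqref{crude:eq} gives
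\[
0\le\frac{\adist(u,v)-\dist(u,v)}{\pi(u)}\le14\delta\W(v),
\qquad
0\le\frac{\adist(u,v)}{\pi(u)}\le24\W(v).
\]
The squared lengths of the ranges of the $k_1+k_2$ terms of \eqref{est:eq} sum to at most
\[
\left(\frac{576}{k_1}+\frac{196\delta^2}{k_2}\right)\W(v)^2\le\frac{772}{k_1}\W(v)^2 .
\]
By Hoeffding's inequality, the relative error at $v$ exceeds $\epsilon$ with probability at most $2\exp(-\epsilon^2k_1/386)\le2n^{-C-1}$. A union bound over the nodes and the bad conditionings gives total failure probability at most $4n^{-C}$.

A variable whose range has length $a$ has variance at most $a^2/4$. So a good conditioning gives variance at most $193\W(v)^2/k_1\le\epsilon^2\W(v)^2/2$. Under any conditioning, both averages lie in $[0,4n\W(v)]$ by \eqref{crude:eq} and Lemma~\ref{coarse:lemma}(a), so the variance is at most $8n^2\W(v)^2$. Bad conditionings therefore contribute at most $16n^{2-C}\W(v)^2\le\epsilon^2\W(v)^2/2$. The CV is at most $\epsilon$.
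\end{proof}

\section{Coarse distances from many sources}\label{coarse:sec}

We derive Lemma~\ref{coarse:lemma} from the following lemma, which is proved in Section~\ref{product:sec}.

\begin{lemma}\label{product:lemma}
For every constant $\nu\in(0,1]$ there are a prime $p$ and a constant $\theta\in(0,\nu]$ with the following property. If $A\in\F_p^{n\times n}$ has at most $M$ nonzero entries and $Y\in\F_p^{n\times k}$, then $AY$ can be computed deterministically in time
\begin{equation}\label{product:eq}
\tilde O\!\left(Mn^\nu+k\,(Mn^{-\theta}+n^{1+\nu})\right).
\end{equation}
\end{lemma}

The lemma also gives Boolean products in time \eqref{product:eq}. Replace the ones of $A$ by independent uniform elements of $\F_p$, and multiply. A false entry of the Boolean product yields zero, and a true entry yields a uniform element. Repeat $O(\log n)$ times and report the entries that were ever nonzero. There are no false positives, and each true entry is missed with probability $n^{-C'}$ for as large a constant $C'$ as we like. Once the coins are fixed, each output column depends only on the corresponding input column.

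\subsection{Reducing the number of hops}

We use the known fact that the bunches of Thorup and Zwick form a hopset \cite{Bernstein,ENhop,HP}. We include the argument to make clear that only the size and the construction time are random.

\begin{lemma}\label{hop:lemma}
Let $\kappa\ge1$ be a constant integer and let $\zeta\in(0,1]$. In expected time $\tilde O(mn^{1/\kappa})$ we can construct a set $H$ of edges, of expected size $O(n^{1+1/\kappa})$, each weighted by the distance between its endpoints. Any two nodes $x,y$ are joined in $G\cup H$ by a walk of length at most $(1+\zeta)\dist(x,y)$ with at most $\beta=O(\zeta^{1-\kappa})$ edges.
\end{lemma}
\begin{proof}
Let $V_0=V$ and $V_\kappa=\emptyset$. For $0<i<\kappa$, form $V_i$ by keeping each node of $V_{i-1}$ with probability $n^{-1/\kappa}$. For every node $x$ and every $i<\kappa$, join $x$ to a nearest node of $V_i$, if there is one, and to all $y\in V_i$ with $\dist(x,y)<\dist(x,V_{i+1})$. Thorup and Zwick \cite{TZ} prove the stated size and time bounds for computing these pairs and their distances. By construction,
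\begin{equation}\label{bunch:eq}
\text{if }y\in V_i,\text{ then }xy\in H\text{ or }\dist(x,V_{i+1})\le\dist(x,y).
\end{equation}

Put $q=\lceil10\kappa/\zeta\rceil$. We claim that for $0\le i<\kappa$ and any $x,y$ at distance $d$, at least one of the following holds:
\begin{enumerate}
\item[(I)] some $x$--$y$ walk has at most $(3q)^i$ edges and length at most $(1+10i/q)d$;
\item[(II)] $\dist(x,V_{i+1})\le2d$.
\end{enumerate}
The lemma follows with $\beta=(3q)^{\kappa-1}$, since (II) is impossible for $i=\kappa-1$.

The case $i=0$ is \eqref{bunch:eq}. For $i>0$, cut a shortest $x$--$y$ path greedily into at most $q$ pieces of length at most $d/q$, with consecutive pieces joined by single edges. If (I) holds at level $i-1$ for every piece, concatenation gives (I).

Otherwise, let $a$ be the start of the first piece for which (I) fails, and let $b$ be the end of the last such piece. By (II) at level $i-1$, their nearest nodes $a^*,b^*$ in $V_i$ are within $2d/q$ and $3d/q$, respectively. So $\dist(a^*,b^*)\le\dist(a,b)+5d/q$.

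If $a^*b^*\in H$, replace the part from $a$ to $b$ by $a,a^*,b^*,b$, which adds at most $10d/q$, and use (I) on the remaining pieces. The number of edges is at most $q(3q)^{i-1}+q+3\le(3q)^i$, so (I) holds. If $a^*b^*\notin H$, then \eqref{bunch:eq} gives
$\dist(x,V_{i+1})\le\dist(x,a)+\dist(a,b)+7d/q\le2d$.
\end{proof}

\subsection{From distances to Boolean products}

\begin{proof}[Proof of Lemma~\ref{coarse:lemma}]
Set $\nu=\mu/3$ and $\kappa=\lceil1/\nu\rceil$, take $\theta$ from Lemma~\ref{product:lemma}, and let $\gamma_0=\theta/(2\kappa+1)$. Apply Lemma~\ref{hop:lemma} with $\zeta=\delta/3$, and put $K=\lceil3\beta/\zeta\rceil=O(\delta^{-\kappa})$.

Consider each scale $R=\Delta/2^i$ with $0\le i\le\lceil\log_2n\rceil$, and let $\lambda=\zeta R/\beta$. Give an edge of weight $w$ in $G\cup H$ the positive integer length $w'=\lfloor w/\lambda\rfloor+1$, so that $w\le\lambda w'\le w+\lambda$. Let $A_a$ be the adjacency matrix of the edges of integer length $a$. Let $B_0$ be the $n\times k$ matrix whose columns indicate the sources. Compute
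\[
B_j=\bigvee_{a=1}^{j}A_aB_{j-a}\qquad(1\le j\le K)
\]
by the randomized Boolean product, with fresh coins for each product. If no product errs, the column of $u$ in $B_j$ marks the nodes reached from $u$ by a walk of integer length exactly $j$.

Define $\adist(u,v)$ as the minimum of $\Delta$ and of all values $\lambda j$, over all scales, for which that column marks $v$. The coins do not depend on the sources, and columns do not interact. So this defines one function on $V\times V$, namely the output of a run in which every node is a source. Property (a) holds because there are no false positives.

With probability at least $1-n^{-C}$, no product errs in that run. Let $d=\dist(u,v)$ and take the smallest scale $R\ge d$, so that $R\le2d+\Delta/n$. The walk of Lemma~\ref{hop:lemma} has an integer length $j$ with
\[
\lambda j\le(1+\zeta)d+\zeta R .
\]
The right side is at most $3R$, so $j\le K$. It is also at most $d+\delta(d+\Delta/n)$. This proves (b).

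There are $\tilde O(\delta^{-2\kappa})$ products. Each has $M\le2(m+|H|)$, which is $O(m+n^{1+\nu})$ in expectation. Since $\delta^{-2\kappa}n^{-\theta}=\delta$ and $\delta^{-2\kappa}\le n^\nu$, the bound \eqref{product:eq} gives total expected time
$\tilde O(mn^{3\nu}+k(\delta m+n^{1+2\nu}))$. This proves (c).
\end{proof}

\section{Multiplying a sparse matrix by a thin one}\label{product:sec}

It remains to prove Lemma~\ref{product:lemma}. We encode vectors $x_1,\dots,x_n$ in one table and vectors $y_1,\dots,y_n$ in another. Each pair $(u,v)$ selects a small set of positions. There the first table shows $x_u$ and the second shows $y_v$, up to interference from the other vectors. The main point is that the interference has polynomially smaller dimension than the vectors, so it is cheap to subtract. Reading a low-degree polynomial along lines is the classical method of local decoding \cite{BF}, and we use it here in many blocks at once.

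\subsection{Parameters}

Fix an integer $r\ge4+8/\nu$, let $h=(8r^2)^r$, and choose a prime $p$ with $4r^2h<p\le8r^2h=h^{1+1/r}$. Write $\F=\F_p$, and set
\[
s=p-1,\qquad b=rh,\qquad\theta=\frac1{r^2s\log_2h}.
\]
These are all constants, and $\theta\le\nu$. Let $t$ be the least positive integer with $h^{(r-4)rt}\ge n$, and put $L=rt=O(\log n)$. Then $n\le h^{(r-4)L}=O(n)$, and so
\begin{equation}\label{sizes:eq}
p^{(r+2)L}\le h^{(r+4)L}=O(n^{1+\nu}),\qquad
p^L\le h^{2L}=O(n^\nu),\qquad
2^{-t/s}\le n^{-\theta}.
\end{equation}

Let $Z=(\F^r)^L$, whose elements consist of $L$ \emph{blocks}, and let $T=(\F^*)^L$. For $\tau\in T$, $z\in Z$, and an integer vector $c$, write
\[
\tau z=(\tau_\ell z_\ell)_{\ell\le L},\qquad
\tau^c=\prod_\ell\tau_\ell^{c_\ell},\qquad
|c|=\sum_\ell c_\ell .
\]
We write $\tau^{-1}$ for the coordinatewise inverse.

Let $\Sigma=\{0,\dots,h-1\}^r\subseteq\F^r$. We name the $n$ row and column indices of $A$ by \emph{codewords} in $\Sigma^L$, any two of which differ in more than $3t$ blocks. At most $2^Lh^{3tr}\le h^{4L}$ words are within $3t$ blocks of a given word, and $h^{rL}/h^{4L}\ge n$. So a greedy scan that marks the neighborhood of each chosen word finds $n$ codewords in $\tilde O(h^{rL})$ time.

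\subsection{Two sets of exponents}

For $c\in\{0,\dots,s-1\}^L$, call block $\ell$ \emph{active} if $c_\ell\ge b$, and let $P(c)$ be the set of active blocks. For an integer $D$, define two disjoint subsets of $\{0,\dots,s-1\}^L$:
\[
\Omega=\{c:\ |c|=D,\ |P(c)|\ge L-t\},\qquad
\Lambda=\{c:\ |c|<D-t\}.
\]
The coordinates of our vectors will be indexed by $\Omega$, and those of the interference by $\Lambda$.

\begin{lemma}\label{count:lemma}
There is a $D$ for which $\Omega\ne\emptyset$ and $|\Lambda|\le2sL\,n^{-\theta}|\Omega|$.
\end{lemma}
\begin{proof}
Draw the coordinates of $c$ independently, giving $j\in\{0,\dots,s-1\}$ probability proportional to $2^{-j/s}$. Each value has probability at most $2/s$, so a block is inactive with probability at most $2b/s\le1/(2r)$. The expected number of inactive blocks is at most $t/2$. By Markov's inequality there are at most $t$ of them with probability at least $1/2$.

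Since $|c|$ takes at most $sL$ values, some $D$ has $\Pr[c\in\Omega]\ge1/(2sL)$. The points of $\Omega$ are equally likely, and each point of $\Lambda$ is at least $2^{t/s}$ times as likely as they are. Therefore
\[
1\ge\Pr[c\in\Lambda]\ge\frac{|\Lambda|\,2^{t/s}}{2sL\,|\Omega|},
\]
and \eqref{sizes:eq} completes the proof.
\end{proof}

We fix such a $D$, which can be found by enumeration in $\tilde O(s^L)$ time.

A \emph{linear circuit} is a straight-line program of additions and multiplications by known scalars. We need fast interpolation on $\Lambda$, which is standard for sets closed under decreasing coordinates \cite{HS}. List $\F^*$ as $g_0,\dots,g_{s-1}$, and let $g_c=(g_{c_1},\dots,g_{c_L})\in T$.

\begin{lemma}\label{interp:lemma}
The coefficients of a polynomial $\sum_{c\in\Lambda}J_c\tau^c$ can be recovered from its values at the points $g_c$, $c\in\Lambda$, by a linear circuit of size $O(L|\Lambda|)$ that can be built in $\tilde O(|\Lambda|)$ time.
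\end{lemma}
\begin{proof}
The Vandermonde matrix $(g_i^j)_{0\le i,j<s}$ has nonzero leading principal minors. So it equals $Q_1Q_2$, where $Q_1$ is lower triangular, $Q_2$ is upper triangular, and both are invertible. Evaluation on all of $T$ is the matrix $Q_1^{\otimes L}Q_2^{\otimes L}$. Write it as a product of $L$ lower and then $L$ upper triangular factors, each acting on one coordinate.

Expand an entry $(c,c')$ of this product, with $c,c'\in\Lambda$. Each nonzero term follows indices
$c=c^0\ge\dots\ge c^L\le\dots\le c^{2L}=c'$, with coordinatewise inequalities. All these indices lie in $\Lambda$. Hence the $\Lambda\times\Lambda$ submatrix of the product is the product of the $\Lambda\times\Lambda$ submatrices of the factors. Each of these is triangular, with nonzero diagonal and at most $s=O(1)$ nonzero entries per row. We solve the $2L$ systems by substitution.
\end{proof}

\subsection{The encoding}

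Let $x=(x_{u,c})$ be an array over $\F$, indexed by codewords $u$ and by $c\in\Omega$. Fix $c$ and a word $w\in\Sigma^{P(c)}$. At most one codeword differs from $w$ in at most $t$ active blocks, since two such codewords would differ from each other in at most $2t$ active and $t$ inactive blocks. Set $\xi_c(w)=x_{u,c}$ if such a codeword $u$ exists, and $\xi_c(w)=0$ otherwise.

For $a\in\Sigma$, let $I_a$ be the polynomial in $r$ variables, of degree less than $h$ in each, that is $1$ at $a$ and $0$ on the rest of $\Sigma$. Its total degree is at most $b$, and $\sum_aI_a=1$ identically. For $z\in Z$ and $\tau\in T$, define
\[
X_c(z)=\sum_{w\in\Sigma^{P(c)}}\xi_c(w)\prod_{\ell\in P(c)}I_{w_\ell}(z_\ell),
\qquad
F_x(\tau,z)=\sum_{c\in\Omega}\tau^cX_c(z).
\]

\begin{lemma}\label{restrict:lemma}
For any codewords $u,v$ there are coefficients $J^x_{uv,c}$, linear in $x$, such that for all $\tau\in T$,
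\begin{equation}\label{restrict:eq}
F_x(\tau,\,u+\tau^{-1}v)=\sum_{c\in\Omega}x_{u,c}\,\tau^c+\sum_{c\in\Lambda}J^x_{uv,c}\,\tau^c .
\end{equation}
For any $M$ given pairs $(u,v)$, all these coefficients are computed from $x$ by a linear circuit that can be built in time $\tilde O(n^{1+\nu}+M|\Lambda|)$.
\end{lemma}
\begin{proof}
Fix $c\in\Omega$, and let $\sigma_1,\dots,\sigma_L$ be indeterminates. Since $\sum_aI_a=1$,
\[
X_c(u+\sigma v)-x_{u,c}
=\sum_w\bigl(\xi_c(w)-x_{u,c}\bigr)\prod_{\ell\in P(c)}I_{w_\ell}(u_\ell+\sigma_\ell v_\ell).
\]
Only words $w$ that differ from $u$ in more than $t$ active blocks contribute. The factor for block $\ell$ has degree at most $b$ in $\sigma_\ell$. If $w_\ell\ne u_\ell$, it vanishes at $\sigma_\ell=0$ and so is divisible by $\sigma_\ell$.

Thus every monomial $\sigma^e$ on the right has $|e|>t$. It has $e_\ell\le b\le c_\ell$ on active blocks and $e_\ell=0$ on the others. It follows that $c-e\in\Lambda$. Substituting $\sigma=\tau^{-1}$, multiplying by $\tau^c$, and summing over $c$ proves \eqref{restrict:eq}.

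We now build the circuit. For each $c$, tabulate $\xi_c$ by listing the disjoint neighborhoods of the codewords. Extend this table to a table of $X_c$ on $Z$ by univariate interpolation, one scalar coordinate at a time. This costs $\tilde O(p^{rL})$ for each $c$. By direct summation, tabulate $F_x$ on $T\times Z$, and tabulate $\sum_{c\in\Omega}x_{u,c}\tau^c$ for all $u$ and $\tau$. As $|\Omega|,|T|\le p^L$ and $n\le p^{rL}$, the cost so far is $\tilde O(p^{(r+2)L})=\tilde O(n^{1+\nu})$.

For a given pair $(u,v)$, any value of the last sum in \eqref{restrict:eq} is now a difference of two table entries. We form the $|\Lambda|$ values required by Lemma~\ref{interp:lemma} and interpolate.
\end{proof}

For two arrays $x$ and $y$, define the shared table
\[
\Pi(\tau,z)=F_x(\tau,\tau^{-1}z)\,F_y(\tau^{-1},z)\qquad(\tau\in T,\ z\in Z).
\]

\begin{lemma}\label{identity:lemma}
For all codewords $u,v$,
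\[
\sum_{c\in\Omega}x_{u,c}\,y_{v,c}
=s^{-L}\sum_{\tau\in T}\Pi(\tau,\tau u+v)-\sum_{c\in\Lambda}J^x_{uv,c}\,J^y_{vu,c}.
\]
\end{lemma}
\begin{proof}
We have $\Pi(\tau,\tau u+v)=F_x(\tau,u+\tau^{-1}v)\,F_y(\tau^{-1},v+\tau u)$. The first factor is given by \eqref{restrict:eq}. The same equation, applied to $y$, the pair $(v,u)$, and the point $\tau^{-1}$, shows that the second factor is
\[
\sum_{c\in\Omega}y_{v,c}\,\tau^{-c}+\sum_{c\in\Lambda}J^y_{vu,c}\,\tau^{-c}.
\]
The group $\F^*$ is cyclic of order $s$, and $s\ne0$ in $\F$. So for $c,c'\in\{0,\dots,s-1\}^L$, the sum $s^{-L}\sum_\tau\tau^{c-c'}$ is $1$ if $c=c'$ and $0$ otherwise. Multiply the two factors and sum over $\tau$. The cross terms vanish because $\Omega$ and $\Lambda$ are disjoint.
\end{proof}

\subsection{Computing the product}

\begin{proof}[Proof of Lemma~\ref{product:lemma}]
First compute the table
\[
\hat A(\tau,z)=s^{-L}\sum_{(u,v):\ \tau u+v=z}A_{uv}.
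\]
Each nonzero entry of $A$ contributes to $|T|\le p^L$ positions, so this takes $\tilde O(Mn^\nu+n^{1+\nu})$ time. It is done only once.

Split the columns of $Y$ into $\lceil k/|\Omega|\rceil$ groups of $|\Omega|$ columns, padding with zeros. Let $y$ be one group. The entries of $Ay$ are the coefficients of the linear form
\[
\Phi(x)=\sum_{u,c}x_{u,c}(Ay)_{u,c}=\sum_{u,v}A_{uv}\sum_{c\in\Omega}x_{u,c}\,y_{v,c}.
\]
By Lemma~\ref{identity:lemma},
\[
\Phi(x)=\sum_{\tau,z}\hat A(\tau,z)\,F_y(\tau^{-1},z)\,F_x(\tau,\tau^{-1}z)
-\sum_{(u,v):\,A_{uv}\ne0}\ \sum_{c\in\Lambda}A_{uv}\,J^y_{vu,c}\,J^x_{uv,c}.
\]
The circuit of Lemma~\ref{restrict:lemma} also produces the table of the encoding. Evaluate it on $y$ to get $F_y$ and the required values $J^y_{vu,c}$. The same construction, with $x$ as a formal input, then gives a linear circuit for $\Phi$ in time $\tilde O(n^{1+\nu}+M|\Lambda|)$.

The coefficient of an input in a linear circuit is the sum, over all paths from that input to the output, of the product of the scalars on the path. One pass in reverse topological order computes these sums for all inputs. (This is the transposition principle \cite{BCS}, used for the same purpose in \cite{ANV}.) So we obtain $Ay$ within the same time.

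There are at most $k$ groups. By Lemma~\ref{count:lemma} and \eqref{sizes:eq},
\[
\left\lceil\frac{k}{|\Omega|}\right\rceil|\Lambda|
\le\frac{k|\Lambda|}{|\Omega|}+p^L=\tilde O(kn^{-\theta}+n^\nu).
\]
Summing over the groups gives \eqref{product:eq}.
\end{proof}

This completes the proof of Theorem~\ref{main:thm}.

\section{Hardness with single-source computations alone}\label{hard:sec}

A simple variance argument shows that the number of SSSP computations in the CV bound of \cite{CCK} is optimal when they are the only access to the graph.

\begin{lemma}
Let $g\ge4$ be an even divisor of $n$. Suppose an algorithm sees only the distances returned by at most $g/2$ adaptively chosen SSSP computations. Then at some node of some graph with at most $n+g^2$ edges, its mean square relative error is at least $1/(128g)$.
\end{lemma}
\begin{proof}
Take $g$ stars of $n/g$ nodes each, with edges of weight zero. Join their centers by a clique whose weights are independent and uniform in $\{1,2\}$. Every clique edge is a shortest path, so a search reveals exactly the weights at one center.

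Condition on the algorithm's coins and the answers it receives. At least $g/2$ stars contain no source, and the weights among them are still independent and uniform. For a node $v$ in such a star, $\W(v)$ has conditional variance at least $(g/2-1)(n/g)^2/4\ge n^2/(16g)$. Since $\W(v)\le2n$, any estimate has mean square relative error at least $1/(64g)$. This applies to at least half the nodes. Averaging over nodes and graphs proves the lemma.
\end{proof}

\section{Extensions and Comments}

\subsection{Centrality and the 1-median}
When all estimates have relative error at most $\epsilon\le1/2$, the values $(n-1)/\hat\W(v)$ approximate all closeness centralities with relative error at most $2\epsilon$. A node with the smallest estimate has sum at most $(1+\epsilon)/(1-\epsilon)$ times that of a 1-median. Both are therefore available, with high probability, in the time of Theorem~\ref{main:thm}.

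\subsection{Limitations}
Our parameters give $\gamma=\mu^{O(1/\mu)}$ as $\mu\to0$, and the hidden constants are very large. The algorithm of \cite{CCK} remains the practical one. On dense graphs, methods based on rectangular matrix multiplication can also be faster than ours.

We gain nothing when $m=n^{1+o(1)}$ or $\epsilon=n^{-o(1)}$. We also use the edges of an undirected graph, so the speedup does not cover the metric-space and round-trip settings of \cite{CCK}.

\section{Conclusion}

A sample of about $\epsilon^{-2}$ sources is what determines the accuracy of average distance estimates, but the sample need not cost one graph search per source. In every graph of polynomial average degree, and for every polynomially small $\epsilon$, most of the searches can be replaced by a coarse computation that is polynomially cheaper, with no loss in the statistical guarantees. Our algorithm still writes down a distance for every node and every sample. Whether the resulting $n\epsilon^{-2}$ cost can be beaten, and with it the bound for graphs with $O(n)$ edges, is left open.

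\end{document}
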